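# Minimax Regret for Reinforcement Learning with Irreversible Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning along a single trajectory when mistakes may be impossible to undo. The environment is an unknown member of a known class $\Theta$ of Markov decision processes on a finite state-action space, and the interaction lasts for a geometric number of steps with mean $T$. There are no resets, and we assume nothing about connectivity, mixing or the size of the transition probabilities.

For the *minimax regret*, we give a characterization that holds for every class and is tight up to a polylogarithmic factor in $T$ when the state-action space is fixed. It is stated through finite certificates, called dilemmas, whose size depends on neither $T$ nor $\Theta$.

For *regret exponents*, we show that every semialgebraic class has minimax regret $T^{\rho}$, up to logarithmic factors and an additive constant, for a rational number $\rho$. This number can be computed from a description of the class, so it is decidable whether sublinear regret is possible. Every rational in $[0,1]$ occurs, already for linear mixture models with two parameters and known rewards.

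## 1 Introduction

The Markov decision process (MDP) is the standard model for a learner whose actions change its own situation. The learner knows a class of possible MDPs and interacts with one of them. Its *regret* is the reward it loses compared with an agent that knows the true MDP. A basic problem is to determine the smallest worst-case regret for a given class.

The existing theory mostly assumes that the learner can recover from its mistakes. Jaksch et al. (2010) obtain regret $\tilde O(\sqrt T)$ under bounded diameter, and Wu et al. (2022) extend this to linear mixture models. Fruit et al. (2018) allow non-communicating MDPs, but require that the learner can always return to its initial state. The instance-dependent lower bound of Boone and Maillard (2025) concerns communicating MDPs. Ryabko and Hutter (2008) ask which classes of environments can be learned at all, and give sufficient conditions based on recovery. Kosoy (2019) treats irreversible mistakes by giving the learner an advisor.

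General characterizations are available when each round starts afresh. Bartók et al. (2014) show that a finite partial monitoring game has regret exponent $0$, $1/2$, $2/3$ or $1$. Lattimore (2022) characterizes the exponent when there are infinitely many outcomes. For episodic problems, the decision-estimation coefficient (Foster et al., 2021, 2023) gives upper and lower bounds for arbitrary classes. In all of these models, the available decisions never change.

Tight rates with irreversible decisions are known for particular problems. Maiti et al. (2020) show that discarding arms permanently from a stream forces regret $\Omega(T^{2/3})$. Simchi-Levi and Xu (2023) find the exponents $1/(2-2^{-q})$ for bandits with a limited number of switches. For finite classes of MDPs, work in verification decides whether an objective can be met with probability arbitrarily close to one (Raskin and Sankur, 2014; Chatterjee et al., 2025), but does not address regret rates.

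To our knowledge, the general problem has remained open: what is the minimax regret of an arbitrary class of finite MDPs when recovery is not guaranteed?

### 1.1 Our Contribution

**Minimax regret:** We define the *dilemma coefficient* $D(T)$ of a class and prove that its minimax regret $R(T)$ satisfies
$$c\,D(T)\;\le\;R(T)\;\le\;C(\ln T)^{2|S|}\,D(T)+2$$
(Theorems 2 and 4). Here $S$ is the state set, and $c,C>0$ depend only on the numbers of states and actions. The models in the class may have different supports, and their transition probabilities may be arbitrarily small. The upper bound is attained by a deterministic algorithm.

It follows that every class contains a subclass of bounded size that is almost as hard (Corollary 8). The size bound is exponential in $|S|$, and we show that exponential size is necessary.

**Regret exponents:** The exponents of semialgebraic classes are exactly the rationals in $[0,1]$, and they are computable (Theorems 9 and 10). Such classes include linear mixture, factored and low-rank models on a finite state space. The results extend to the usual fixed-horizon regret when optimal $n$-step rewards stay within a constant of $n$ times the optimal gain (Theorem 11). This condition permits irreversible actions.

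**Techniques:** Three ingredients come from earlier work.

- Hellinger neighborhoods of a reference model are used as in Foster et al. (2023).
- Maiti et al. (2020) assign one instance to punish delay and one to punish each irreversible move. Our lower bound applies such an assignment recursively.
- Planning to escape from a set of familiar states goes back to Kearns and Singh (2002).

The new ingredient is a recursion on the set of *visited* states, in which each first visit reweights the models. Losses then compound only $|S|$ times, however often the learner changes its policy.

### 1.2 Notation

For distributions $p,q$ on a finite set, $h(p,q)=1-\sum_v\sqrt{p(v)q(v)}\in[0,1]$ is the squared Hellinger distance. The indicator of a set $F$ is $\mathbf 1_F$. Asymptotic notation refers to $T\to\infty$ with the state-action space fixed.

## 2 Model and Problem Definition

Let $S$ be a finite set of states with initial state $s_1$, and let $X$ be a finite set of state-action *pairs*. The state of a pair $x$ is $s(x)$, and every state has at least one pair. For $G\subseteq S$, let $X_G=\{x:s(x)\in G\}$.

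A *model* $\theta$ consists of a transition kernel $P_\theta(\cdot\mid x)$ and mean rewards $r_\theta(x)\in[0,1]$. A *class* $\Theta$ is any nonempty set of models.

Fix a real number $T\ge2$ and put $\gamma=1-1/T$. At step $t$, the learner sees $s_t$, plays a pair $x_t$ at that state, and earns $r_\theta(x_t)$. With probability $1/T$ the interaction then ends, which we write as $s_{t+1}=\bot$. Otherwise $s_{t+1}\sim P_\theta(\cdot\mid x_t)$. The expected total reward is therefore the $\gamma$-discounted reward.

The learner knows $\Theta$ and $T$ and observes the states. Any further feedback with finitely many values, such as a Bernoulli reward, is treated as part of the next state. An *algorithm* assigns a distribution over the available pairs to every history. This includes algorithms with private randomness, by conditioning on the history.

Let $V_\theta(s)\in[0,T]$ be the optimal expected total reward from $s$. The *gap* of a pair is
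$$\Delta_\theta(x)=V_\theta(s(x))-r_\theta(x)-\gamma\sum_vP_\theta(v\mid x)V_\theta(v)\in[0,T].$$

**Definition 1 (Regret).** The regret of an algorithm $\mathcal A$ started at $s$ is
$$\mathrm{Reg}_\theta(\mathcal A,s)=V_\theta(s)-\mathbb E_\theta\sum_t r_\theta(x_t)=\mathbb E_\theta\sum_t\Delta_\theta(x_t).\tag{1}$$
The minimax regret is $R(T)=R_\Theta(T)=\inf_{\mathcal A}\sup_{\theta\in\Theta}\mathrm{Reg}_\theta(\mathcal A,s_1)$.

The second equality in (1) follows by telescoping. An irreversible mistake is charged for all the future reward that it destroys.

A *position* $(G,w)$ consists of a nonempty set $G\subseteq S$ and a weight function $w:\Theta\to[0,1]$. A *reference* $(Q,\lambda)$ consists of an arbitrary kernel $Q$ and radii $\lambda\in[0,1]^X$. Its *neighborhood* is
$$F=\{\theta\in\Theta:\ h(P_\theta(\cdot\mid x),Q(\cdot\mid x))\le\lambda_x\ \text{ for all }x\in X\}.$$

Fix $B>0$. The next two definitions are made together, by downward induction on $|G|$.

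**Definition 2 (Threat).** Given a position $(G,w)$ and a reference with neighborhood $F$, a pair $x\in X_G$ is *threatened at price* $a>0$ if one of the following holds.

- **(i)** Some $\theta\in F$ has $w(\theta)\Delta_\theta(x)\ge Ba$.
- **(ii)** For some $v\in S\setminus G$, the position $(G\cup\{v\},w')$ has a $B$-dilemma, where
$$w'(\theta)=w(\theta)\,\mathbf 1_F(\theta)\,\min\{1,\ P_\theta(v\mid x)/a\}.\tag{2}$$

**Definition 3 (Dilemma).** A *$B$-dilemma* at $(G,w)$ consists of a reference $(Q,\lambda)$, prices $a_x\ge0$, and a function $\varphi:G\to[0,1]$ with $\max\varphi=1$, such that every $x\in X_G$ satisfies:

- **(D1)** $\varphi(s(x))\le a_x+(1-\lambda_x)\,\gamma\sum_{v\in G}Q(v\mid x)\varphi(v)$.
- **(D2)** If $a_x>0$, then $x$ is threatened at price $a_x$.

The *dilemma coefficient* $D(T)$ is the supremum of the $B$ for which $(\{s_1\},1)$ has a $B$-dilemma. It is $0$ if there is no such $B$.

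To interpret the definition, suppose that a play of $x$ costs $a_x$ and teaches the learner something with probability $\lambda_x$. By (D1), a learner that starts where $\varphi=1$ pays at least one unit in expectation before it learns something, leaves $G$ or reaches the end. By (D2), each unit paid is worth $B$ in weighted regret, either at once or after a new state is entered.

Choose one justification for each threat in a dilemma, and do the same in the nested dilemmas. The models used in case (i), at any depth, are the *witnesses*. Induction on the depth gives the following facts.

**Observation 1.** A dilemma at $(G,w)$ has at most $M:=|X|^{|S|}$ witnesses. Each has positive weight and lies in $F$. If $\tilde w\ge w$, then $(G,\tilde w)$ also has a $B$-dilemma. Hence a pair that is threatened at some price is threatened at every smaller positive price.

## 3 Regret Lower Bound

In this section we show that a dilemma forces regret on every algorithm.

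A *stopping rule* may stop the interaction on seeing a state, or after a pair is chosen but before its outcome is drawn. A step is *completed* if its outcome is drawn. We use the following standard property of the Hellinger distance, proved in Appendix A.

**Lemma 1.** *Fix an algorithm, a stopping rule and kernels $P,Q$. Suppose that on every stopped history, the sum of $h(P(\cdot\mid x_t),Q(\cdot\mid x_t))$ over the completed steps is at most $\varepsilon$. Then the laws $\mathbb P,\mathbb Q$ of the stopped history satisfy*
$$\sum_\omega\sqrt{\mathbb P(\omega)\mathbb Q(\omega)}\ge1-\varepsilon\qquad\text{and}\qquad\mathbb Q\{\omega:\mathbb P(\omega)<\mathbb Q(\omega)/4\}\le8\varepsilon .$$

Put $\varepsilon=1/(32M)$, $\eta=\varepsilon/8$ and $\kappa=\eta/(16|X|)$.

**Theorem 2.** *If $(\{s_1\},1)$ has a $B$-dilemma with witness set $W$, then $R_W(T)\ge\kappa^{|S|}B$. In particular, $R_\Theta(T)\ge\kappa^{|S|}D(T)$.*

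*Proof.* Apply the next lemma with $G=\{s_1\}$ and $w=1$. ∎

**Lemma 3.** *Let $(G,w)$ have a $B$-dilemma with witness set $W$. There is a state $s\in G$ such that every algorithm $\mathcal A$ satisfies*
$$\max_{\theta\in W}\,w(\theta)\,\mathrm{Reg}_\theta(\mathcal A,s)\ge\kappa^{|S|-|G|+1}B .$$

*Proof.* We use downward induction on $|G|$. When $G=S$ there are no threats of type (ii), and the argument below needs no induction hypothesis.

For each threat of type (ii), the induction hypothesis supplies a state in $G\cup\{v\}$. If one of these states lies in $G$, we are done, because $w'\le w$. So we assume that the state supplied is always the new state $v$.

Take $s$ with $\varphi(s)=1$, and extend $\varphi$ by zero outside $G$, including at $\bot$. Run $\mathcal A$ from $s$ under the kernel $Q$, and let $\mathbb Q$ be the resulting law. Let $\tau$ be the first $t$ at which either $s_t\notin G$ or $a_{x_1}+\dots+a_{x_t}>\eta$. It is almost surely finite.

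*Step 1: the learner pays before it leaves or learns.* Let $\Lambda_t=\prod_{j<t}(1-\lambda_{x_j})$. By (D1), the process
$$\Lambda_t\varphi(s_t)+\sum_{j<t}a_{x_j},$$
stopped at $\tau$, is a submartingale. It starts at $1$ and is bounded by $1+\eta$. Since $\sum_{j<\tau}a_{x_j}\le\eta$, optional stopping gives
$$\mathbb E_{\mathbb Q}[1-\Lambda_\tau\varphi(s_\tau)]\le\eta.$$
If $s_\tau\notin G$ or $\sum_{t<\tau}\lambda_{x_t}>\varepsilon$, then $1-\Lambda_\tau\varphi(s_\tau)\ge1-e^{-\varepsilon}\ge\varepsilon/2$. By Markov's inequality, this event has probability at most $2\eta/\varepsilon=1/4$.

*Step 2: all witnesses remain plausible.* For $\theta\in W$, let $\ell^\theta_t$ be the likelihood ratio of $P_\theta$ to $Q$ on the history up to $s_t$. Set it to $\infty$ on histories that are impossible under $Q$. Stop at the first $t$ for which
$$t=\tau,\qquad\text{or}\qquad\ell_t^\theta<1/4,\qquad\text{or}\qquad\lambda_{x_1}+\dots+\lambda_{x_t}>\varepsilon,$$
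without completing step $t$. Since $\theta\in F$, Lemma 1 applies. It shows that the ratio is below $1/4$ at this time with probability at most $8\varepsilon$. A union bound over $W$ gives probability at most $8\varepsilon M=1/4$.

Together with Step 1, this shows that the following holds with probability at least $1/2$: $s_\tau\in G$, and $\ell^\theta_t\ge1/4$ for all $t\le\tau$ and $\theta\in W$. On this event, $\sum_{t\le\tau}a_{x_t}>\eta$.

Call a history that ends with a chosen pair *typical* if all its states lie in $G$ and its likelihood ratio is at least $1/4$ for every witness. Let $\Omega_x$ be the set of typical histories, of any length, that end with $x$. Put $m_x=\sum_{\omega\in\Omega_x}\mathbb Q(\omega)\le T$, where $\mathbb Q(\omega)$ is the probability that the trajectory begins with $\omega$.

We have shown that $\sum_xa_xm_x\ge\eta/2$. So some pair $x$ has
$$a_x>0\qquad\text{and}\qquad m_x\ge\frac{\eta}{2|X|a_x}.\tag{3}$$

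*Step 3: the threat on $x$ causes regret.* Suppose the threat is of type (i), with witness $\theta$. Under $\theta$, the pair $x$ is played at least $m_x/4$ times in expectation. By (1) and (3),
$$w(\theta)\,\mathrm{Reg}_\theta(\mathcal A,s)\ge Ba_xm_x/4\ge\kappa B .$$

Suppose instead that the threat is of type (ii), with new state $v$. Define an algorithm $\mathcal A'$ started at $v$ as follows. It draws $\omega\in\Omega_x$ with probability $\mathbb Q(\omega)/m_x$, and then acts as $\mathcal A$ does after the history $(\omega,v)$. This algorithm does not depend on the true model.

The events that the trajectory of $\mathcal A$ begins with $(\omega,v)$ are disjoint for different $\omega\in\Omega_x$, because $v$ is the first state outside $G$. Gaps are nonnegative and $\gamma\ge1/2$, so every $\theta\in W$ satisfies
$$\mathrm{Reg}_\theta(\mathcal A,s)\ \ge\ \frac{m_x}{4}\,\gamma P_\theta(v\mid x)\,\mathrm{Reg}_\theta(\mathcal A',v)\ \ge\ \kappa\,\frac{P_\theta(v\mid x)}{a_x}\,\mathrm{Reg}_\theta(\mathcal A',v).$$
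By (2), it follows that $w(\theta)\mathrm{Reg}_\theta(\mathcal A,s)\ge\kappa\,w'(\theta)\mathrm{Reg}_\theta(\mathcal A',v)$. The induction hypothesis, applied to $\mathcal A'$, completes the proof. ∎

## 4 Regret Minimization

We now show that dilemmas are the only obstacle to low regret.

Algorithm 1 maintains a position with no $B$-dilemma, in which $G$ is the set of visited states. It prices each pair by the worst threat against it. Because there is no dilemma, some stationary policy makes progress at a small total price.

> **Algorithm 1**
>
> **Input:** $\Theta$, $T$ and $B>D(T)$.
>
> Set $L=\ln\big(|X|T^3(T^2+1)^{|S|}\big)$, $G=\{s_1\}$ and $w=1$. Repeat the following *block* until the interaction ends.
>
> 1. Let $n_x$ be the number of past plays of $x$, and let $Q(\cdot\mid x)$ be the empirical distribution of their outcomes. Put $\lambda_x=\min\{1,L/n_x\}$. If $n_x=0$, take $Q(\cdot\mid x)$ uniform and $\lambda_x=1$. Let $F$ be the neighborhood of $(Q,\lambda)$.
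> 2. For $x\in X_G$, let $a_x$ be the largest price of the form $2^i$, $i\in\mathbb Z$, at which $x$ is threatened. Put $a_x=0$ if there is none. Put $b_x=2a_x+1/T$.
> 3. Find the solution $\varphi\in[0,1]^G$ of
> $$\varphi(u)=\min\Big\{1,\ \min_{x:\,s(x)=u}\Big[a_x+(1-\lambda_x)\gamma\sum_{v\in G}Q(v\mid x)\varphi(v)\Big]\Big\}.$$
> Let $\pi(u)$ attain the inner minimum.
> 4. Follow $\pi$. End the block after the first step at which the sum of $\lambda_{x_t}$ over the block exceeds $1/2$, or the sum of $a_{x_t}$ over the block reaches $32$, or the next state is outside $G$.
> 5. If the last step played $x$ and led to $v\in S\setminus G$, replace $w$ by the function (2) with $a=b_x$, and add $v$ to $G$.

**Theorem 4.** *There is a constant $C$, depending only on $|S|$ and $|X|$, such that Algorithm 1 has regret at most $C(\ln T)^{2|S|}B+2$ in every model of $\Theta$. Hence $R(T)\le C(\ln T)^{2|S|}D(T)+2$.*

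Fix the true model $\theta$. *Stage* $j$ is the period in which $|G|=j$. The weight function is constant during this stage, and we call it $w_j$.

A block is *valid* if at most $T^2$ steps precede it, and $\theta\in F$ holds in it and in all earlier blocks. Validity is determined when the block starts. We use two random variables:

- $Z_j$ is the sum of $b_{x_t}$ over the steps of the valid blocks of stage $j$.
- $Y_j=1/w_j(\theta)$ if stage $j$ is reached and all blocks before it are valid. Otherwise $Y_j=0$.

Observed transitions have positive probability under $\theta$, so $Y_j$ is almost surely finite.

*Proof of Theorem 4.* The three lemmas below show that $x$ is never threatened at price $b_x$, and that for some $\Gamma=O(\ln^2T)$,
$$\mathbb E[Z_j\mid\text{start of stage }j]\le\Gamma,\qquad\mathbb E\,Y_j\le(1+|S|\Gamma)^{j-1}.$$

In a valid block of stage $j$, the absence of a threat of type (i) gives $\Delta_\theta(x)\le Bb_xY_j$ for all $x\in X_G$. So the expected sum of the gaps over all valid blocks is at most
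$$B\sum_{j=1}^{|S|}\mathbb E[Y_jZ_j]\le B\Gamma\sum_{j=1}^{|S|}(1+|S|\Gamma)^{j-1}\le B(1+|S|\Gamma)^{|S|}.$$

It remains to handle invalid blocks. View the successive outcomes of each pair as an i.i.d. sequence drawn in advance. Apply Lemma 12 to every pair and every sample size $n\le T^2$. By the choice of $L$, the probability that some empirical distribution has $h$-distance more than $L/n$ from the truth is at most $1/T$. The probability that a block starts after more than $T^2$ steps is at most $e^{-T}\le1/T$.

So an invalid block occurs with probability at most $2/T$. By (1), the conditional expected sum of the gaps from the first invalid block onward is at most $T$. This adds at most $2$ to the regret. ∎

**Lemma 5.** *The algorithm is well defined, and its position never has a $B$-dilemma. In every block, no $x\in X_G$ is threatened at price $b_x$, and $a_{\pi(u)}\le\varphi(u)<1$ for all $u\in G$.*

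*Proof.* A threat of type (i) at price $a$ requires $a\le T/B$. For type (ii), we have $w'\le1/a$ and regret is at most $T$, so Lemma 3 gives $a\le T/(\kappa^{|S|}B)$. Thus $a_x$ is finite. By the maximality of $a_x$ and Observation 1, $x$ is not threatened at price $b_x$.

The initial position has no $B$-dilemma, since $B>D(T)$. Step 5 preserves this property, since there is no threat of type (ii) at price $b_x$.

The map in Step 3 is a $\gamma$-contraction of $[0,1]^G$, so $\varphi$ exists and is unique. It satisfies (D1), and the prices satisfy (D2). If $\max\varphi=1$, we would have a $B$-dilemma. Hence $\varphi<1$ on $G$, and $\varphi(u)$ equals the inner minimum, which is at least $a_{\pi(u)}$. ∎

**Lemma 6.** *Let $J=6L|X|(1+\ln(3T^2))$ and $\Gamma=1056(J+1)+1$. Then $\mathbb E[Z_j\mid\text{start of stage }j]\le\Gamma$.*

*Proof.* Call a block *productive* if its sum of radii exceeds $1/2$, or if it ends outside $G$, possibly at $\bot$.

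*There are few productive valid blocks.* A block plays $x$ at most $1+1/(2\lambda_x)$ times. Consider the $k$-th play of $x$ overall, and suppose it falls in a valid block.

- If $n_x\ge L$, then $k\le n_x+1+n_x/(2L)\le3n_x$.
- If $n_x<L$, then $\lambda_x=1$ and $k=n_x+1\le2L$.

In both cases $\lambda_x\le3L/k$ and $k\le3T^2$. Summing over $x$ and $k$, the radii of all steps in valid blocks add up to at most $J/2$. A stage therefore contains at most $J+1$ productive valid blocks.

*A valid block is productive with probability at least $1/16$.* Condition on the start of the block, at a state $u$, and let $E$ be the event that the block is not productive. Let $\mathbb P$ and $\mathbb Q$ be the laws of following $\pi$ from $u$ under $P_\theta$ and $Q$.

By Lemma 5, we can unroll Step 3 to get
$$1>\varphi(u)=\mathbb E_{\mathbb Q}\sum_t a_{x_t}\prod_{i<t}(1-\lambda_{x_i}),$$
where the sum runs until the process leaves $G$. On $E$, the prices of the block add up to at least $32$, and the products within the block are at least $1/2$. So $\mathbb Q(E)\le1/16$.

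Stop at the end of the block, but do not complete a step that brings the sum of radii above $1/2$. The stopped history determines $E$. Since $\theta\in F$, Lemma 1 and the Cauchy–Schwarz inequality give
$$\tfrac12\le\sqrt{\mathbb Q(E)}+\sqrt{\mathbb P(E^c)}.$$
Hence $\mathbb P(E^c)\ge1/16$.

The expected number of valid blocks in the stage is thus at most $16(J+1)$. The prices in a block add up to less than $33$, because $a_{\pi(u)}<1$ for all $u\in G$. The expected length of the stage is at most $T$. The lemma now follows from $b_x=2a_x+1/T$. ∎

The last lemma handles rare transitions. Such a transition can make $Y_{j+1}$ very large, but its probability cancels this increase.

**Lemma 7.** $\mathbb E\,Y_j\le(1+|S|\Gamma)^{j-1}$.

*Proof.* We have $Y_1=1$. Consider a step of a valid block of stage $j$ that plays $x$, and a state $v\in S\setminus G$ with $p=P_\theta(v\mid x)>0$. The step leads to $v$ with probability $\gamma p$, and in that case $Y_{j+1}=Y_j\max\{1,b_x/p\}$. Its contribution to the expectation of $Y_{j+1}$ is therefore at most $Y_j(\gamma p+b_x)$.

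Sum over all such steps and states, conditionally on the start of the stage. The expected sum of the terms $\gamma p$ is at most $1$, since the stage ends only once. The terms $b_x$ add up to at most $|S|Z_j$. By Lemma 6,
$$\mathbb E[Y_{j+1}\mid\text{start of stage }j]\le(1+|S|\Gamma)\,Y_j .$$
The claim follows by induction on $j$. ∎

## 5 Regret Exponents

We begin with a consequence that does not mention dilemmas.

**Corollary 8.** *For every class $\Theta$ and every $T\ge2$, there is a subclass $W\subseteq\Theta$ of at most $|X|^{|S|}$ models with*
$$R_\Theta(T)\le C'(\ln T)^{2|S|}R_W(T)+2,$$
*where $C'$ depends only on $|S|$ and $|X|$.*

*Proof.* If $D(T)=0$, any single model will do. Otherwise $D(T)$ is finite by Theorem 2. Take the witnesses of a $B$-dilemma with $B>D(T)/2$, and apply Theorems 2 and 4. ∎

Appendix B shows that $2^{\Omega(|S|)}$ models can be necessary.

### 5.1 Semialgebraic Classes

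A class is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities in the entries of $P_\theta$ and $r_\theta$. We use two classical facts.

- A set defined by a first-order formula over the real field is semialgebraic. Sentences with rational coefficients are decidable (Tarski, 1951).
- A positive semialgebraic function $f$ on a half-line satisfies $f(T)=(\alpha+o(1))T^\rho$ for some $\alpha>0$ and rational $\rho$ (Hörmander, 1983, Appendix A.2).

Bewley and Kohlberg (1976) used real algebraic methods in a similar way for the values of discounted stochastic games. These methods do not apply directly to $R(T)$, which is an optimization over infinitely many variables. They do apply to $D(T)$.

**Theorem 9.** *For every semialgebraic class there is a rational $\rho\in[0,1]$ such that*
$$\Omega(T^\rho)\le R(T)+1\le O\big(T^\rho(\ln T)^{2|S|}\big).$$
*If the class is described with rational coefficients, then $\rho$ is computable. In particular, it is decidable whether $R(T)=o(T)$.*

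*Proof.* The vector $V_\theta$ is the unique solution of the Bellman equations, so $\Delta_\theta(x)$ is semialgebraic in $(\theta,T)$. Membership in a neighborhood is semialgebraic in $(\theta,Q,\lambda)$.

Each weight function reached from $w=1$ is a product of fewer than $|S|$ factors of the form used in (2). It is therefore semialgebraic in $\theta$ and the finitely many real parameters chosen before it. Unfolding Definitions 2 and 3, the statement that $(\{s_1\},1)$ has a $B$-dilemma becomes a first-order formula in $(B,T)$.

So $D$ is semialgebraic, and $D(T)+1=(\alpha+o(1))T^\rho$ with $\rho\ge0$ rational. Theorems 2 and 4 give the stated bounds, and $R(T)\le T$ gives $\rho\le1$.

To compute $\rho$, enumerate the fractions $i/j\in[0,1]$. For each, decide whether $(D(T)+1)^j/T^i$ stays between two positive constants for all large $T$. The answer is yes exactly when $i/j=\rho$. Finally, $R(T)=o(T)$ holds exactly when $\rho<1$. ∎

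There is no further restriction on the exponent.

**Theorem 10.** *For every rational $\rho\in[0,1]$, there is a class with known rewards, and with a kernel that is affine in $(p,q)\in[0,1]^2$, for which $R(T)+1$ is of order exactly $T^\rho$.*

The construction is given in Appendix C.

### 5.2 Fixed Horizon

Now suppose that the interaction lasts exactly $n$ steps. Let $V^{(n)}_\theta(s)$ be the optimal $n$-step reward, and let $g_\theta(s)=\lim_nV_\theta^{(n)}(s)/n$ be the optimal gain. Let $R^{(n)}$ be the minimax value of the usual regret
$$n\,g_\theta(s_1)-\mathbb E_\theta\sum_{t\le n}r_\theta(x_t).$$

**Theorem 11.** *Suppose that $|V^{(n)}_\theta(s)-n\,g_\theta(s)|\le H$ for all $n$, $s$ and $\theta\in\Theta$. Then for $n\ge3$,*
$$R(n/\ln n)-2H-1\ \le\ R^{(n)}\ \le\ e\,(R(n)+3H).$$

The proof is in Appendix C. For semialgebraic classes that satisfy the hypothesis, the fixed-horizon regret thus has the same rational exponent. The classes of Theorem 10 satisfy it, so every rational in $[0,1]$ occurs here too.

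## 6 Conclusion

We determined the minimax regret of every class of finite MDPs, up to polylogarithmic factors in the expected horizon, without assuming that the learner can recover from mistakes. For semialgebraic classes, the exponents are exactly the rationals in $[0,1]$, and they can be computed.

Our bounds concern the dependence on $T$. The constants and the power of the logarithm grow with the state space, and Algorithm 1 is not computationally efficient. It would be interesting to know whether a fixed power of $\ln T$ suffices. The fixed-horizon problem without the hypothesis of Theorem 11 also remains open.

## A Important Inequalities

*Proof of Lemma 1.* We may assume $\varepsilon<1$. Call $\sum_\omega\sqrt{\mathbb P(\omega)\mathbb Q(\omega)}$ the *affinity*.

First suppose that at most $n$ steps are completed, and use induction on $n$. For $n=0$ the affinity is $1$. In general, the first pair $x$ has the same law under both kernels, so we may condition on it. If the rule stops before completing this step, the conditional affinity is $1$.

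Otherwise let $d=h(P(\cdot\mid x),Q(\cdot\mid x))\le\varepsilon$. The two laws of the next state, including $\bot$, have affinity $1-\gamma d\ge1-d$. By induction, each continuation has affinity at least $1-(\varepsilon-d)$. The product of these bounds is at least $1-\varepsilon$.

For an unbounded rule, truncate after $n$ steps and let $n\to\infty$. The histories cut off by the truncation have mass at most $\gamma^n$ under both laws.

For the second claim, note that $\sum_\omega\big(\sqrt{\mathbb P(\omega)}-\sqrt{\mathbb Q(\omega)}\big)^2\le2\varepsilon$. Each history with $\mathbb P(\omega)<\mathbb Q(\omega)/4$ contributes at least $\mathbb Q(\omega)/4$ to this sum. ∎

**Lemma 12.** *Let $\hat p$ be the empirical distribution of $n$ independent samples from a distribution $p$ on $S$. Then $\mathbb P[h(\hat p,p)>L/n]\le(n+1)^{|S|}e^{-L}$.*

*Proof.* The same bound holds with $\mathrm{KL}(\hat p\,\|\,p)$ in place of $h$ (Cover and Thomas, 2006, Theorem 11.2.1), and $h\le\mathrm{KL}$. ∎

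## B Adversarial Example for Small Subclasses

We construct a class with $3n+3$ states and linear regret, in which every subclass of fewer than $2^n$ models has zero regret.

A model is a pair $(y,\sigma)\in\{0,1\}^n\times\{+,-\}$. At step $j\le n$, the learner chooses a bit. It moves to the state $(j,\sigma)$ if the bit differs from $y_j$, and to $(j,\text{blank})$ otherwise. At step $n+1$, it guesses $\sigma$. A correct guess leads to an absorbing state with reward $1$, and a wrong guess leads to an absorbing state with reward $0$. All other rewards are $0$.

A subclass of fewer than $2^n$ models omits some word $y$. Playing this word reveals $\sigma$ in every model of the subclass, so the regret is $0$.

Now draw $(y,\sigma)$ uniformly from the full class. Any algorithm reaches step $n+1$ having seen only blanks with probability $\gamma^n2^{-n}$. Its guess is then wrong with probability $1/2$, and a wrong guess has gap $\gamma T$. Hence $R(T)\ge2^{-n-1}\gamma^{n+1}T$.

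## C Omitted Proofs from Section 5

*Proof of Theorem 10.* A single model gives $\rho=0$. For $\rho=1$, let the learner choose once between two actions. They lead to an absorbing state of reward $1$ with probabilities $p$ and $1-p$, and to an absorbing state of reward $0$ otherwise.

Now let $\rho=i/(i+j)$ with positive integers $i,j$, and fix an odd integer $k\ge2j/i$. Every random transition will be the flip of a coin with bias $p$ or $q$, so the kernel is affine in $(p,q)$. There are two absorbing states, *high* with reward $1$ and *low* with reward $1/2$. All other rewards are $0$. Only the initial state offers a choice.

- *Test.* Flip the $q$-coin $i$ times. If all flips are heads, flip the $p$-coin once and show the result. Then return to the initial state. Every test is padded to the same length.
- *Commit to $z\in\{0,1\}$.* Flip the $q$-coin $j$ times and the $p$-coin $k$ times. Move to *high* if all $q$-flips are heads and the number of heads among the $p$-flips has parity $z$. Otherwise move to *low*.

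Put $\delta=|1-2p|$. The optimal value of the initial state is of order $T$, so the gap of a test lies between two positive constants. Even parity is more likely than odd parity by $(1-2p)^k$. Since $k$ is odd, the sign of $1-2p$ determines the better commitment. The other commitment has gap $\gamma^{j+k}Tq^j\delta^k/2$.

Let $n=\lceil T^\rho\rceil$, so that $Tn^{-j/i}$ is of order $T^\rho$.

For the upper bound, test $n$ times and commit according to the majority of the observed $p$-flips. Put $u=q^i\delta^2$. By the Chernoff bound, the probability of a wrong majority or a tie is at most
$$\big(1-q^i+q^i\sqrt{1-\delta^2}\big)^n\le e^{-nu/2}.$$
The choice of $k$ gives $q^j\delta^k\le u^{j/i}$. So the regret is at most
$$O(n)+T\sup_{u\ge0}u^{j/i}e^{-nu/2}=O(n+Tn^{-j/i})=O(T^\rho).$$

For the lower bound, take $q^i=1/(2n)$ and draw $p$ uniformly from $\{0,1\}$. The first $n$ tests show a $p$-flip with probability at most $1/2$. The interaction ends during these tests with probability $o(1)$. So for large $T$, with probability at least $1/4$, the learner either tests $n$ times or commits without having seen a $p$-flip.

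In the first case it pays $\Omega(n)$. In the second case its commitment is wrong with probability $1/2$, at a cost of $\Omega(Tq^j)$. Both costs are $\Omega(T^\rho)$. ∎

These classes satisfy the hypothesis of Theorem 11. Rewards are earned only in absorbing states, so the expected reward at any step is at most the optimal gain. An optimal policy reaches an absorbing state within a bounded number of steps.

*Proof of Theorem 11.* Fix $\theta$ and drop it from the notation. For an algorithm $\mathcal A$, let $f(m)$ be its regret over $m$ steps, with $f(0)=0$.

Dividing $V^{(m+1)}(s(x))\ge\sum_vP(v\mid x)V^{(m)}(v)$ by $m$ and letting $m\to\infty$ shows that $g(s_t)$ is a supermartingale under every algorithm. So the expected reward in steps $m+1,\dots,m'$ is at most $(m'-m)g(s_1)+H$. That is,
$$f(m')\ge f(m)-H\qquad\text{for }m\le m'.\tag{4}$$

Let $N$ be the geometric number of steps, with mean $T$. Conditioning on $N$ gives $V(s_1)\le Tg(s_1)+H$. By (4), an optimal $m'$-step policy has $f(m)\le2H$ for all $m\le m'$. Letting $m'\to\infty$ gives $V(s_1)\ge Tg(s_1)-2H$. Hence every algorithm satisfies
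$$\mathbb Ef(N)-2H\ \le\ \mathrm{Reg}(\mathcal A,s_1)\ \le\ \mathbb Ef(N)+H .\tag{5}$$

First take $T=n$. By (4), $\mathbb Ef(N)\ge\mathbb P[N\ge n]\,f(n)-H$, and $\mathbb P[N\ge n]\ge1/e$. With (5), this gives
$$f(n)\le e\,(\mathrm{Reg}(\mathcal A,s_1)+3H).$$

Next take $T=n/\ln n$. By (4), and since $f$ grows by at most $1$ per step, we have $f(N)\le f(n)+H+(N-n)_+$. Also $\mathbb E(N-n)_+=T\gamma^n\le1$. With (5), this gives
$$\mathrm{Reg}(\mathcal A,s_1)\le f(n)+2H+1.$$

Taking the supremum over $\theta$ and the infimum over $\mathcal A$ in the last two inequalities proves the theorem. ∎
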